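# Returns to Inventory under Active Learning: A Sharp Threshold in the Gamma–Exponential Pricing Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer who buys for a single season usually expects each additional unit to earn less than the one before it. When he learns about demand from his own sales, however, early units also produce information for later ones. We study this effect in the model of Aviv and Pazgal, which has exponential reservation prices and a Gamma prior on the arrival rate. They inferred from numerical experiments that optimal revenue is concave in inventory and that optimal prices rise with uncertainty. We prove that concavity holds for all season lengths if and only if the prior's coefficient of variation is at most an explicit constant, approximately 1.82. Above this threshold, the second unit is worth more than the first in sufficiently long seasons. From the second unit on, marginal values always decrease. We also prove the assertion about prices, and show that among smooth reservation price distributions with a nondecreasing hazard rate, it requires an exactly exponential tail. Finally, with a two-point prior and two reservation prices, we construct arbitrarily long runs of increasing marginal values.

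*Keywords:* Dynamic Pricing, Learning, Revenue Management, Concavity, Inventory.

# 1 Introduction

A buyer of seasonal merchandise commits to a quantity before seeing any sales. The familiar rule is to add units until the next one no longer covers its cost. This rule rests on the concavity of revenue in inventory, which is a classical fact when the demand rate is known.

Learning complicates the argument. A seller with one unit must price it without having observed a sale. A seller with two can use the first sale to price the second unit better. The units still compete for customers, but they now also complement each other, and it is not evident which force prevails.

Aviv and Pazgal (2005) proposed a tractable model of this situation. Customers arrive at an unknown rate with a Gamma prior, reservation prices are exponential, and only sales are observed. They showed that optimal revenue is concave in the length of the season. Two further conclusions were drawn from computations: revenue is concave in the number of units, and greater uncertainty calls for a higher price. In this paper we determine how far these two conclusions can be turned into theorems.

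Our main result settles the first one for every inventory level, season length and Gamma prior. Revenue is concave in inventory for all season lengths exactly when the prior's coefficient of variation is at most $cv^*\approx1.82$. For each larger value, including the value 2 used by Aviv and Pazgal, the second unit is worth more than the first once the season exceeds a critical length. That length can be very large, which explains why their experiments did not reveal the failure. No other violation is possible in the model, since marginal values strictly decrease from the second unit on. Even so, the one exceptional unit acts as a fixed cost. With enough uncertainty and a long enough season, it produces an arbitrarily large minimum order quantity.

The second conclusion is true throughout the model: for a fixed expected number of visits, the optimal price strictly increases with the coefficient of variation.

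We then show that the distributional assumptions matter. Among smooth reservation price distributions with a nondecreasing hazard rate, Gamma uncertainty sometimes *lowers* the price unless the distribution is exactly exponential above the monopoly price. If both the prior and the reservation price distribution are replaced by suitable two-point distributions, marginal values increase over as many consecutive units as we wish.

Section 2 presents the model. We treat inventory in §3, prices in §4, and other distributions in §5. Section 6 concludes. All proofs are in the Appendix.

## 1.1 Relevant Literature

For a known arrival rate, concavity in inventory was established by Gallego and van Ryzin (1994), and by Zhao and Zheng (2000) for nonhomogeneous demand. In those models a sale changes only the stock. Here it also changes the belief, and the usual induction loses a term at every step (see §3).

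The closest work is Aviv and Pazgal (2005). We use their optimality equations. We also make repeated use of a first-crossing argument like the one in their proof of Theorem 4, which they credit to Robert Israel.

Araman and Caldentey (2009) and Farias and Van Roy (2010) study an unknown arrival rate over a discounted infinite horizon. Farias and Van Roy show that the prices of their decay balancing heuristic respond in the appropriate direction to inventory and uncertainty. Discounting ties the optimal price to the level of the value function. A deadline ties it to a derivative of that function, so comparisons of values no longer order the prices.

Another line of work bounds the regret of pricing with limited inventory and unknown demand (Besbes and Zeevi 2009, den Boer and Zwart 2015, Ao et al. 2026). Such bounds do not determine the sign of a second difference of the optimal revenue. To our knowledge, neither of the two assertions studied here has previously been proved or refuted.

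Finally, increasing returns to information go back to Radner and Stiglitz (1984). Our construction in §5.2 embeds a statistical problem with this feature in a pricing problem.

# 2 The Model

A seller has $q$ units and a finite season, with no replenishment and no salvage value. Customers arrive according to a Poisson process with a constant but unknown rate $\Lambda$. A customer who faces the price $p$ buys one unit with a known probability $\bar F(p)$. The seller observes only sales, and maximizes expected revenue. Except in §5, we take $\bar F(p)=e^{-p}$.

## 2.1 The learning process

The prior on $\Lambda$ is Gamma with shape $m>0$ and rate $\theta>0$. Its coefficient of variation is $cv=1/\sqrt m$. The posterior remains Gamma: a sale raises $m$ by one, and $\theta$ grows at rate $\bar F(p)$. If time $t$ remains, the expected number of remaining visits is $R=mt/\theta$.

## 2.2 The optimality equations

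Let $J_q^*(R,m)$ and $p_q^*(R,m)$ be the optimal revenue and price. By Lemma 1 of Aviv and Pazgal (2005),

$$
\frac{\partial J_q^*}{\partial R}=\sup_{p\ge0}\ \bar F(p)\left[p-J_q^*(R,m)+J_{q-1}^*\!\left(\tfrac{m+1}{m}R,m+1\right)-\frac Rm\frac{\partial J_q^*}{\partial R}\right], \tag{1}
$$

with $J_0^*=0$ and $J_q^*(0,m)=0$, and $p_q^*$ attains the supremum. The right side is nonincreasing in $\partial J_q^*/\partial R$, so (1) defines a locally Lipschitz differential equation. Its unique solution is the value function by the standard verification theorem for intensity control (Brémaud 1981). For $\bar F(p)=e^{-p}$,

$$
p_q^*=1+J_q^*(R,m)-J_{q-1}^*\!\left(\tfrac{m+1}{m}R,m+1\right)+\frac Rm e^{-p_q^*},\qquad \frac{\partial J_q^*}{\partial R}=e^{-p_q^*}. \tag{2}
$$

It is convenient to use the variable $z=\ln(R/(em))$, which a sale leaves unchanged. Write $J_{q,m}(z)$ and $p_{q,m}(z)$ for the revenue and price, and let a dot denote $d/dz$. Define

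$$
s_{q,m}=\dot J_{q,m}=Re^{-p_{q,m}},\qquad y_{q,m}=\frac{s_{q,m}}m,\qquad a_{q,m}=\dot p_{q,m}=1-\frac{\dot s_{q,m}}{s_{q,m}}.
$$

Then (2) becomes

$$
\ln y_{q,m}+y_{q,m}=z-J_{q,m}+J_{q-1,m+1}. \tag{3}
$$

When $(q,m)$ is fixed, we drop the subscripts and put $M=m+1$. **A prime on these quantities denotes the post-sale state $(q-1,m+1)$.** For $q=1$, we set $s'=y'=0$ and $a'=1$. Differentiating (3) gives

$$
(1+y)(1-a)=1-s+s'. \tag{4}
$$

Equivalently,

$$
b:=s+\dot s/m=(M-a)y=s'+a,\qquad a(1+y)=M(y-y'). \tag{5}
$$

Differentiating $(M-a)y=s'+a$ gives

$$
(1+y)\dot a=G,\qquad G:=b(1-a)-\dot s'=a(1-a)+s'(a'-a). \tag{6}
$$

**Lemma 1** *For all $q\ge1$, $m>0$ and $z\in\mathbb R$:*

(i) *$0<a<1$, and hence $y'<y$ and $s<q$.*

(ii) *$s_{q,m}<s_{q+1,m}$, and $s_{q,m}\to q$ as $z\to\infty$.*

(iii) *$a<a'$, and hence $G\ge a(1-a)>0$.*

(iv) *$(q-1)a\le s'$. Equivalently, $1-a\ge(q-s)/(q+y)$.*

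The inequality $a>0$ is the price monotonicity in Theorem 4 of Aviv and Pazgal. We include a proof that covers all $m>0$.

## 2.3 The case of full information

Setting $1/m=0$ in (1) gives the revenue $J_q^{FI}(R)$ and price $p_q^{FI}(R)$ for a known rate. With exponential reservation prices, $p_q^{FI}=1+J_q^{FI}-J_{q-1}^{FI}$, and therefore

$$
2J_q^{FI}-J_{q-1}^{FI}-J_{q+1}^{FI}=p_q^{FI}-p_{q+1}^{FI}. \tag{7}
$$

Thus, concavity is equivalent to prices falling with inventory. Under learning, prices still fall with inventory by Lemma 1(ii), but the equivalence is lost.

# 3 Returns to Inventory

Let $\Delta_q(R,m)=J_q^*(R,m)-J_{q-1}^*(R,m)$ be the marginal value of the $q$th unit. Define

$$
\gamma(m)=\ln\left(1+\frac1m\right)-\frac1{m+1}=\sum_{j\ge2}\frac1{j(m+1)^j}\le\frac1{2m(m+1)}. \tag{8}
$$

This function decreases from $\infty$ to $0$. Let $m^*\approx0.302$ be the solution of $\gamma(m^*)=\ln2$, and put $cv^*=1/\sqrt{m^*}\approx1.82$.

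**Theorem 2** *Suppose that reservation prices are exponential and the prior is Gamma.*

(i) *For all $m>0$ and $R>0$, we have $\Delta_2>\Delta_3>\Delta_4>\cdots$.*

(ii) *If $m\ge m^*$, then also $\Delta_1>\Delta_2$ for all $R>0$.*

(iii) *If $m<m^*$, there is a finite $R^*(m)$ such that $\Delta_1>\Delta_2$ for $0<R<R^*(m)$, and $\Delta_1<\Delta_2$ for $R>R^*(m)$. It satisfies*

$$
R^*(m)>e\,\frac m{m^*}\left(1-\frac m{m^*}\right)^{-1-1/m}.
$$

(iv) *For all $q\ge1$ and $m>0$,*

$$
\lim_{R\to\infty}(\Delta_q-\Delta_{q+1})=\ln\left(1+\frac1q\right)-\gamma(m+q-1). \tag{9}
$$

Equation (9) displays the two forces. The first term is present under full information, and reflects competition among units. The second is the complementarity created by learning.

Consider $cv=2$, that is, $m=1/4$. In the limit, the second unit is worth $\ln(5/2)-4/5\approx0.116$ more than the first. Part (iii) gives $R^*(1/4)>10^4$, so the effect cannot be seen at moderate values of $R$.

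The difficult part of the theorem is (i). To explain why, put

$$
K_{q,m}=\Delta_q-\Delta_{q+1},\qquad \eta_{q,m}=1-\frac{s_{q-1,m}}{s_{q,m}}\in(0,1].
$$

Then $\dot K_{q,m}=s_{q,m}(1+\eta_{q,m})-s_{q+1,m}$, and taking second differences in (3) yields

$$
K_{q,m}=B_{q,m}+\Psi_{q,m}(\dot K_{q,m}),\qquad 
\Psi_{q,m}(d)=\ln\left(1-\frac d{s_{q,m}(1+\eta_{q,m})}\right)-\frac dm, \tag{10}
$$

where

$$
B_{1,m}=\ln\frac{2y_{1,m+1}}{y_{1,m}}+y_{1,m+1},\qquad 
B_{q,m}=K_{q-1,m+1}+\ln(1-\eta_{q,m}^2)\quad(q\ge2). \tag{11}
$$

For each $z$, the function $\Psi_{q,m}$ is concave, strictly decreasing and zero at zero. Hence, $\dot K$ has the sign of $B-K$.

Knowing that $K_{q-1,m+1}>0$ does not make $B_{q,m}$ positive, because the logarithm in (11) is negative. In a long season these losses total $\ln(2q/(q+1))$, which is nearly all of the $\ln 2$ available at the start of the induction. We therefore prove a quantitative form of (7). It states that $K_{q,m+1}(z)$ is at least an explicit fraction of the running maximum of $p_{q,m}-p_{q+1,m}$ over $(-\infty,z]$.

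The theorem has the following consequence for procurement.

**Corollary 3** *In the setting of Theorem 2, let the seller choose $q\ge0$ to maximize $J_q^*(R,m)-cq$, where $c>0$. Let $\bar q$ be the largest $q$ with $\Delta_q\ge c$, or zero if there is none.*

(i) *One of $0$ and $\bar q$ is optimal. If $cv\le cv^*$, then $\bar q$ is optimal.*

(ii) *Let $N\ge1$ be an integer with $N+1\le2\ln cv$. For all sufficiently large $R$, none of the quantities $1,\dots,N$ is optimal at any cost $c$.*

# 4 Prices and Uncertainty

We now fix the expected number of visits and vary the uncertainty about it. The next theorem proves the pattern seen in Figure 2 of Aviv and Pazgal (2005).

**Theorem 4** *Suppose that reservation prices are exponential and the prior is Gamma. For all $q\ge1$ and $R>0$, the price $p_q^*(R,m)$ strictly decreases in $m>0$, with limit $p_q^{FI}(R)$ as $m\to\infty$.*

Their certainty-equivalent heuristic posts $p_q^{FI}(R)$. It therefore charges less than the optimal price in every state with stock and time remaining.

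# 5 Other Distributions

We next ask whether Theorems 2(i) and 4 reflect general properties of learning from sales. Both answers are negative.

## 5.1 Uncertainty can lower the price

Keep the Gamma prior. Let reservation prices have a continuous distribution on $(0,\bar p)$, where $\bar p\le\infty$. Assume that its hazard rate $h$ is positive, continuously differentiable and nondecreasing on that interval. The monopoly price $p_0$ is the solution of $p_0h(p_0)=1$.

**Theorem 5** *Under these assumptions, $p_q^*(R,m)\ge p_q^{FI}(R)$ holds for all $q\ge1$, $R>0$ and $m>0$ if and only if $h$ is constant on $[p_0,\bar p)$.*

The reversal can occur in small instances. Take $\bar F(p)=1-p$ and $q=1$, and write $w=1/(1-p)$ at the optimal price, so that $w=2$ when $R=0$. Equation (1) gives $dR/dw=2$ under full information, and $dR/dw=1+R/w$ for $m=1$. The solutions are $R=2w-4$ and $R=w\ln(w/2)$. The second exceeds the first for every $w\ge10$. Hence, whenever $R\ge16$, a seller with $cv=1$ charges strictly less than a seller who knows the rate.

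## 5.2 Long runs of increasing returns

**Theorem 6** *For every $N\ge3$, there are a two-point reservation price distribution, a prior on two positive arrival rates, and a finite season for which the optimal marginal values satisfy*

$$
\Delta_2<\Delta_3<\cdots<\Delta_N.
$$

In the construction, the seller holds one unit for a rare premium customer and clears it near the deadline. The other units are sold early, and their sales help him time the clearance. We choose the prior so that each of these observations is more useful than the last. The differences in marginal value are small, but they exclude any bound on the number of exceptional units that holds for all distributions.

# 6 Summary

With exponential reservation prices and a Gamma prior, revenue is concave in inventory for all season lengths precisely when $cv\le cv^*$. Beyond this threshold, only the first unit can break the pattern. A buyer may therefore still find the last unit that covers its cost, provided he compares the resulting order with ordering nothing. In the same model, greater uncertainty always raises the optimal price.

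Theorems 5 and 6 limit the extension of these conclusions to other distributions. The example in Theorem 6 changes both the prior and the reservation prices. We do not know whether Theorem 2(i) survives when only one of them is changed.

# Appendix: Proofs

We use the following comparison principle throughout.

**(P)** Let $f\in C^1(\mathbb R)$ satisfy $\liminf_{z\to-\infty}f(z)\ge0$. If $\dot f>0$ wherever $f<0$, then $f\ge0$. If $\dot f>0$ wherever $f\le0$, then $f>0$.

Indeed, $f(z_0)<0$ would force $f\le f(z_0)$ on $(-\infty,z_0]$. In the second case, a zero would be preceded by negative values.

We also need the behavior near $R=0$. The second identity in (5) reads

$$
\frac{\partial p}{\partial R}=\frac{M(e^{-p}-e^{-p'})}{m+Re^{-p}},\qquad p|_{R=0}=1, \tag{12}
$$

where $e^{-p'}=0$ if $q=1$. This triangular system is analytic in $R\ge0$ and in the parameter $1/m\ge0$, and so is its solution. Comparing lowest-order terms, by induction on $q$, gives $p=1+CR^q+O(R^{q+1})$ for some $C=C_{q,m}>0$. Hence, as $z\to-\infty$,

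$$
J\to0,\qquad y\sim e^z,\qquad a\sim qCR^q.
$$

These relations supply the limits at $-\infty$ used below.

**Proof of Lemma 1.** Each part is proved by induction on $q$, simultaneously for all $m$.

(i) The function $f=1-s+s'$ tends to 1 at $-\infty$. By (4), it satisfies $\dot f=-sf/(1+y)+\dot s'$, and $\dot s'\ge0$ by induction. Thus $f>0$, which gives $a<1$ and $s<1+s'\le q$.

By (5), $a$ has the sign of $y-y'$, which is positive for $q=1$. For $q\ge2$, take $f=\ln(y/y')$. It tends to 0, and wherever $f\le0$ we have $\dot f=a'-a>0$. Apply (P).

(ii) Let $f=\ln y_{q+1,m}+y_{q+1,m}-\ln y_{q,m}-y_{q,m}$, which tends to 0. By (3),

$$
\dot f=(s_{q,m+1}-s_{q-1,m+1})-(s_{q+1,m}-s_{q,m}).
$$

This is positive wherever $f\le0$, so $f>0$. Next, $s$ is increasing and bounded. By (4), $\dot s$ converges as $z\to\infty$, necessarily to zero. Hence $s(\infty)=1+s'(\infty)=q$.

(iii) The case $q=1$ is immediate. For $q\ge2$, let $f=\ln\frac{a'}{1-a'}-\ln\frac a{1-a}$, which tends to $+\infty$. Wherever $f\le0$, we have $G\le a(1-a)$, while $G'\ge a'(1-a')$ by induction. By (6),

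$$
\dot f\ge\frac1{1+y'}-\frac1{1+y}>0.
$$

Apply (P).

(iv) By (5), both forms say that $qa\le(M-a)y$. For $q=1$ this is an equality. Let $n=q-1\ge1$ and $f=\ln(s'/(na))$, which tends to $+\infty$. Suppose that $f<0$ at some point, so that $s'<na$ there. By (6) and (iii),

$$
(1+y)\dot f\ge(1+y)(1-a')-(1-a)-n(a'-a)=(q+y)(1-a')-q(1-a).
$$

The induction hypothesis gives $1-a'\ge(n-s')/(n+y')>n(1-a)/(n+y')$. Therefore,

$$
(1+y)\dot f>\frac{(1-a)(ny-qy')}{n+y'}.
$$

The right side is positive, since $My>s'+a>qs'/n=qMy'/n$. Apply (P). ∎

The proof of Theorem 2 requires two more lemmas. The first bounds the effect of raising the shape parameter by one. Define

$$
\sigma_{q,m}=\frac1{4(q+m)}\sum_{j=1}^q\frac1{m+j}.
$$

**Lemma 7** *For all $q\ge1$ and $m>0$, we have $b_{q,m}<s_{q,m+1}\le(1+\sigma_{q,m})\,b_{q,m}$.*

**Proof.** Write $A=s_{q,m+1}=(1+x)b$. Then $x\to0$ at $-\infty$, and we show by induction on $q$ that $0<x\le\sigma$. For $q=1$, set $b'=x'=\sigma'=0$.

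From $b=(M-a)y$, (6), and $(M-a)(1+y)=M+s'$, we obtain

$$
\frac{\dot b}b=1-a-\frac G{M+s'}.
$$

From $b'=s'+\dot s'/M$, $b=s'+a$ and (6), we obtain

$$
1-b+b'=(1-a)\left(1+\frac bM\right)-\frac GM.
$$

Equation (4) at the state $(q,m+1)$ reads $(1+A/M)\dot A/A=1-A+(1+x')b'$. Subtract $(1+A/M)\dot b/b$ from both sides and use the last two displays. The result is

$$
\left(1+\frac AM\right)\frac{\dot x}{1+x}=\frac{aG}{M(M+s')}-x\left(b+\frac{\dot b}M\right)+x'b'. \tag{13}
$$

By Lemma 1, $\dot b=\dot s'+\dot a>0$, and

$$
b+\dot b/M=b'+a+\dot a/M\ge\max\{b,b'\}. \tag{14}
$$

The right side of (13) is thus positive wherever $x\le0$. By (P), $x>0$.

For the upper bound, we first show that $qa^2\le s$ at every state with $m\ge1$. Put $u=s/q<1$. Lemma 1(iv) gives $a\le(m+1)u/(m+u)$. Since

$$
(m+u)^2-(m+1)^2u=(1-u)(m^2-u)\ge0,
$$

it follows that $a^2\le u$. A post-sale state always has shape greater than one, so $(q-1)(a')^2\le s'$ for every $m>0$.

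Now let $\bar a=(a+s'a')/b$, so that $G=b(\bar a-a)$. The number $\bar a$ is an average of $1$ and $a'$, and its weight on $1$ is $a/b\le1/q$ by Lemma 1(iv). Hence,

$$
\bar a^2\le\frac{1+(q-1)(a')^2}q\le\frac{1+s'}q\le\frac{M+s'}{q+m},
$$

where the last step uses $1+s'\le q$. As $a(\bar a-a)\le\bar a^2/4$, we conclude that

$$
\frac{aG}{M(M+s')}\le\frac b{4M(q+m)}=(\sigma-\sigma')b.
$$

Together with (14) and $x'\le\sigma'$, this makes the right side of (13) negative wherever $x>\sigma$. Apply (P) to $\sigma-x$. ∎

The second lemma turns a lower bound on $B$ into a lower bound on $K$. Define

$$
\ell_{q,m}=p_{q,m}-p_{q+1,m}=\ln\frac{s_{q+1,m}}{s_{q,m}}>0,\qquad 
\hat\ell_{q,m}=\ln\bigl(1+(1+\sigma_{q,m})\eta_{q,m+1}\bigr).
$$

Write $f\succeq g$ if $f(z_2)\ge g(z_1)$ whenever $z_1\le z_2$.

**Lemma 8** *For all $q\ge1$ and $m>0$:*

(i) *$1-\eta_{q,m+1}\ge\dfrac{q-1}{q(1+\sigma_{q,m})}$ and $e^{\ell_{q,m}}\le1+\dfrac1q+\sigma_{q,m}$.*

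(ii) *If $0<\beta\le1$ and $B_{q,m+1}\succeq\beta\hat\ell_{q,m}$, then $K_{q,m+1}\succeq\beta\ell_{q,m}$.*

(iii) *Let $\delta\ge0$ and $\Gamma>1$ be constants with $\delta\Gamma<1$. If $K_{q,m+1}\succeq(1-\delta)\ell_{q,m}$ and $1/(1-\eta_{q+1,m})\le\Gamma$ everywhere, then*

$$
B_{q+1,m}\succeq(1-\delta\Gamma)\ln(1+\eta_{q+1,m}).
$$

**Proof.** For (i) and (ii), the symbols $K,B,\Psi,\eta$ refer to the state $(q,m+1)$, and the other symbols refer to $(q,m)$. Put $A=s_{q,m+1}$ and $\tilde a=a_{q+1,m}$. We first claim that

$$
\ell\le\hat\ell+\Psi(\dot\ell)\qquad\text{wherever }\dot\ell\ge0. \tag{15}
$$

Let $d=\dot\ell=a-\tilde a\ge0$. By (5), we have $(M-a)y_{q,m}=b$ and $(M-\tilde a)y_{q+1,m}=A+\tilde a=b+\eta A-d$. Thus,

$$
\ell=\ln\left(1+\frac{\eta A-d}b\right)+\ln\left(1-\frac d{M-\tilde a}\right).
$$

The second term is at most $-d/M$. Since $\ell>0$, it follows that $\eta A>d$, and in particular $\Psi(d)$ is finite. By Lemma 7,

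$$
1+\frac{\eta A-d}b\le1+(1+\sigma)\left(\eta-\frac dA\right)\le e^{\hat\ell}\left(1-\frac d{A(1+\eta)}\right).
$$

This proves (15).

(i) We have $1-\eta=s'/A$, $A\le(1+\sigma)b$, and $s'/b\ge(q-1)/q$ by Lemma 1(iv). This gives the first bound, which is equivalent to $e^{\hat\ell}\le1+1/q+\sigma$. By (15), $\dot\ell<0$ wherever $e^\ell$ exceeds this constant. Since $\ell(-\infty)=0$, (P) gives the second bound.

(ii) Extend $K$ and $\ell$ continuously by zero at $-\infty$. Suppose that the conclusion fails. Then, for some finite $Z$, the function $K(z_2)-\beta\ell(z_1)$ has a negative minimum on the compact set $-\infty\le z_1\le z_2\le Z$. At a minimizer $z_2$ is finite, and so is $z_1$, because $\ell>0$.

If $z_1<z_2$, then $\dot\ell(z_1)=0$ and $\dot K(z_2)\le0$. By (10) and (15),

$$
K(z_2)\ge B(z_2)\ge\beta\hat\ell(z_1)\ge\beta\ell(z_1).
$$

If $z_1=z_2$, decreasing $z_1$ alone shows that $\dot\ell\ge0$. Decreasing both coordinates shows that $\dot K\le\beta\dot\ell$. Since $\Psi$ is decreasing and concave with $\Psi(0)=0$,

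$$
K=B+\Psi(\dot K)\ge\beta\hat\ell+\Psi(\beta\dot\ell)\ge\beta\bigl(\hat\ell+\Psi(\dot\ell)\bigr)\ge\beta\ell.
$$

Both cases contradict the negativity of the minimum.

(iii) Fix $z_1\le z_2$, and let $u<1$ be the larger of $\eta_{q+1,m}(z_1)$ and $\eta_{q+1,m}(z_2)$. Since $\ell_{q,m}=-\ln(1-\eta_{q+1,m})$, the hypothesis and (11) give

$$
B_{q+1,m}(z_2)\ge-(1-\delta)\ln(1-u)+\ln(1-u^2)=\ln(1+u)+\delta\ln(1-u).
$$

Now $-(1-u)\ln(1-u)\le u-u^2/2\le\ln(1+u)$. The right side above is therefore at least $(1-\delta\Gamma)\ln(1+u)$, which proves the claim. ∎

**Proof of Theorem 2.** *Part (i).* Fix $n\ge1$ and $m>0$. We show that $K_{n+1,m}>0$. Put $L=n+m$, and for $k=1,\dots,n$ let

$$
\sigma_k=\sigma_{k,L-k}=\frac1{4L}\sum_{i=0}^{k-1}\frac1{L-i}.
$$

Define the positive increasing sequence

$$
\delta_1=1-\frac{\ln2-\gamma(L)}{\ln(2+\sigma_1)},\qquad \delta_k=\frac k{k-1}\,\delta_{k-1}+\sigma_k\quad(2\le k\le n).
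$$

*Step 1: the constants.* We claim that

$$
\delta_n\left(1+\frac1n+\sigma_n\right)=(n+1+n\sigma_n)\left(\delta_1+\sum_{k=2}^n\frac{\sigma_k}k\right)<1. \tag{16}
$$

For $n=1$, we have $\sigma_1\le1/4$ and $\ln2-\gamma(L)\ge1/2$. The product is at most

$$
\frac94\left(1-\frac1{2\ln(9/4)}\right)<0.87.
$$

For $n\ge2$, let $H_n$ be the $n$th harmonic number. Since $L>n$, we have $\sigma_k\le(H_n-H_{n-k})/(4n)$. In particular, $n\sigma_n\le H_n/4\le(n+1)/8$. Moreover,

$$
\sum_{k=1}^n\frac{H_n-H_{n-k}}k=\sum_{\substack{1\le j,k\le n\\ j+k>n}}\frac1{jk}=\sum_{k=1}^n\frac1{k^2}\le\frac{2n}{n+1}.
$$

For the second equality, note that passing from $n-1$ to $n$ adds $2H_{n-1}/n+1/n^2$ to the double sum and removes $2H_{n-1}/n$. By (8),

$$
\delta_1=\frac{\ln(1+\sigma_1/2)+\gamma(L)}{\ln(2+\sigma_1)}\le\sigma_1+\frac1{2n(n+1)\ln2}.
$$

The product in (16) is therefore at most

$$
\frac98\left(\frac1{2n\ln2}+\frac12\right)<0.97.
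$$

This proves (16), and shows that every $\delta_k$ is less than one.

*Step 2: one unit.* By (11), (4) and Lemma 7, for every shape $\mu>0$,

$$
\dot B_{1,\mu}=(1-s_{1,\mu+1})-(1-a_{1,\mu})=b_{1,\mu}-s_{1,\mu+1}<0.
$$

Using Lemma 1(ii) for the limit at $+\infty$, we conclude that

$$
B_{1,\mu}\text{ strictly decreases from }\ln2\text{ to }\ln2-\gamma(\mu). \tag{17}
$$

*Step 3: the induction.* We prove that

$$
K_{k,L-k+1}\succeq(1-\delta_k)\,\ell_{k,L-k},\qquad k=1,\dots,n. \tag{18}
$$

For $k=1$, the function $\hat\ell_{1,L-1}$ is the constant $\ln(2+\sigma_1)$. By (17), $B_{1,L}\succeq(1-\delta_1)\hat\ell_{1,L-1}$, and Lemma 8(ii) applies.

Let $k\ge2$, and put $\Gamma=(1+\sigma_k)k/(k-1)$. Lemma 8(i) at the state $(k,L-k)$ gives $1/(1-\eta_{k,L-k+1})\le\Gamma$. Also,

$$
\delta_{k-1}\Gamma=(1+\sigma_k)(\delta_k-\sigma_k)<1.
$$

We may therefore apply Lemma 8(iii) at the state $(k-1,L-k+1)$. Since $\hat\ell_{k,L-k}\le(1+\sigma_k)\ln(1+\eta_{k,L-k+1})$, it gives

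$$
B_{k,L-k+1}\succeq\left(\frac1{1+\sigma_k}-\frac k{k-1}\delta_{k-1}\right)\hat\ell_{k,L-k}.
$$

The coefficient is at least $1-\delta_k$, so Lemma 8(ii) yields (18).

*Step 4: conclusion.* By Lemma 8(i),

$$
\frac1{1-\eta_{n+1,m}}=e^{\ell_{n,m}}\le1+\frac1n+\sigma_n.
$$

Apply Lemma 8(iii) at the state $(n,m)$, using (16) and the case $k=n$ of (18). It gives $B_{n+1,m}>0$ everywhere. By (10), $\dot K_{n+1,m}>0$ wherever $K_{n+1,m}\le0$. Since $K_{n+1,m}(-\infty)=0$, (P) proves part (i).

*Part (iv).* As $z\to\infty$, Lemma 1(ii) gives $\dot K_{q,m}\to0$ and $\eta_{q,m}\to1/q$. By (10), (11) and (17),

$$
K_{q,m}(\infty)=\ln2-\gamma(m+q-1)+\sum_{k=2}^q\ln\left(1-\frac1{k^2}\right).
$$

The sum equals $\ln((q+1)/(2q))$, which proves (9).

*Parts (ii) and (iii).* Write $K=K_{1,m}$ and $B=B_{1,m}$. The difference $K-B$ starts at $-\ln2$. At any of its zeros, $\dot K=0>\dot B$. It therefore has at most one zero, is negative before that zero, and is positive after it. By (10), $K$ strictly increases from 0 up to that zero, and strictly decreases thereafter. If there is no zero, $K$ increases throughout.

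If $m\ge m^*$, the limit $K(\infty)=\ln2-\gamma(m)$ is nonnegative, so $K>0$ everywhere. If $m<m^*$, the limit is negative, so $K$ changes sign exactly once.

At this sign change, $B<K=0$. Lemma 7 and (5) give $y_{1,m+1}>a/M=y/(1+y)$, where $y=y_{1,m}$. Substitution in (11) gives $B>\ln2-\gamma(1/y)$. Hence $1/y<m^*$, that is, $s>m/m^*$. Finally, for $q=1$, equation (4) reads $(1+s/m)\dot s=s(1-s)$. With $s\sim R/e$ near $R=0$, it integrates to

$$
R=es(1-s)^{-1-1/m}.
$$

The right side increases in $s$, which gives the bound on $R^*(m)$. ∎

**Proof of Corollary 3.** The marginal values are nonnegative, and their sum is at most $R/e$, so $\bar q$ is finite. If $\Delta_1\ge\Delta_2$, profit is concave and $\bar q$ is optimal. If $\Delta_1<\Delta_2<c$, zero is optimal. In the remaining case, profit is nondecreasing on $\{1,\dots,\bar q\}$ and decreasing thereafter. This proves (i).

For (ii), summation by parts gives $(q+1)J_q^*-qJ_{q+1}^*=\sum_{k=1}^qkK_{k,m}$. For $q\le N$, (9) shows that the limit of this sum is less than

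$$
q-\gamma(m)<q+1-\ln(1/m)\le0.
$$

Thus, for large $R$, we have $J_{q+1}^*/(q+1)>J_q^*/q$ for all $q\le N$. If such a quantity $q$ earns a nonnegative profit, then $q+1$ earns strictly more. Otherwise, zero does. ∎

**Proof of Theorem 4.** Let $I=\partial J_q^*/\partial m$ and $D=-\partial p_q^*/\partial m$, both at fixed $R$. Let $I'$ and $D'$ be the same derivatives evaluated at the post-sale state, with value zero if $q=1$. Differentiating the two equations in (2) with respect to $m$ gives

$$
(1+y)D=I'-I+\frac{y-y'}m,\qquad \dot I=sD.
$$

Put $f=(1+y)D$. It tends to 0 at $-\infty$, since $p_q^*(0,m)=1$ for every $m$. Moreover,

$$
\dot f=s'D'-sD+\frac1m\frac d{dz}(y-y').
$$

The last term is positive, because $y-y'=a(1+y)/M$, and $a$, $\dot a$ and $\dot y$ are positive by Lemma 1. By induction, $D'\ge0$. Thus $\dot f>0$ wherever $f\le0$, and (P) gives $D>0$. The limit as $m\to\infty$ follows from the continuous dependence of (12) on $1/m$. ∎

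**Proof of Theorem 5.** Suppose that $h$ is constant on $[p_0,\bar p)$. Then $\bar p=\infty$, and after a change of currency, $p_0=1$ and $\bar F(p)=Ce^{-p}$ for $p\ge1$. Consider the solution of the exponential model, evaluated at $CR$. The amount subtracted from $p$ in (1) is $p_q^*-1\ge0$, so the maximizer under $\bar F$ lies in $[1,\infty)$. This solution therefore solves (1) for $\bar F$, and Theorem 4 applies.

Conversely, suppose that $p_q^*\ge p_q^{FI}$ always holds. Under full information, the marginal value of a unit lies in $[0,\bar p)$, so $p_q^{FI}\in[p_0,\bar p)$. At an interior maximizer $p$, the first-order condition shows that the right side of (1) equals $\bar F(p)/h(p)$, which decreases in $p$. At a maximizer $p\ge\bar p$, it equals zero. Consequently,

$$
J_q^{FI}(R)-J_q^*(R,m)\quad\text{is nondecreasing in }R. \tag{19}
$$

Define $g(u)=\max_p\,p\min\{1,u\bar F(p)\}$ and $u_0=1/\bar F(p_0)$. The function $g$ is linear on $[0,u_0]$. For $u>u_0$, it satisfies $\bar F(g(u))=1/u$, and hence

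$$
\psi(u):=u\,\frac{dg}{du}=\frac1{h(g(u))}.
$$

Thus $g$ is Lipschitz, and it is twice continuously differentiable on $(u_0,\infty)$.

Let $W$ be Gamma with mean 1 and shape $m$. We claim that, as $q\to\infty$,

$$
J_q^{FI}(qu)/q\to g(u),\qquad J_q^*(qu,m)/q\to E\,g(uW). \tag{20}
$$

The deterministic bound of Gallego and van Ryzin (1994) states that $J_q^{FI}(qu)\le qg(u)$. Revealing $W$ to the seller then gives $J_q^*(qu,m)\le qE\,g(uW)$.

For the lower bounds, post $p_0$ during the first fraction $q^{-1/2}$ of the season. Let $\hat u$ be the number of sales in this phase divided by $\sqrt q\,\bar F(p_0)$, and post $\max\{p_0,g(\hat u)\}$ thereafter. Given $W$, the law of large numbers shows that $\hat u\to uW$ in probability, and that revenue divided by $q$ tends to $g(uW)$ in probability. Fatou's lemma proves the second limit in (20). The same argument with $W=1$ proves the first.

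By (19) and (20), the function $g(u)-E\,g(uW)$ is nondecreasing in $u$ for every $m$. Since $E(W-1)^2=1/m$ and $E(W-1)^4=O(m^{-2})$, Taylor's theorem gives

$$
\lim_{m\to\infty}2m\,[g(u)-E\,g(uW)]=-u^2\frac{d^2g}{du^2}=\psi-u\frac{d\psi}{du},\qquad u>u_0.
$$

The right side is therefore nondecreasing in $u$.

The function $\psi$ is positive and nonincreasing, so it has a limit $\psi_\infty$ and an integrable derivative. Hence $u\,d\psi/du\to0$ along some sequence tending to infinity. It follows that

$$
\psi(u)\le\psi(u)-u\frac{d\psi}{du}\le\psi_\infty\le\psi(u).
$$

So $\psi$ is constant. Since $g$ maps $(u_0,\infty)$ onto $(p_0,\bar p)$, the hazard rate is constant on $[p_0,\bar p)$. ∎

**Proof of Theorem 6.** Let $\lambda=2$ with probability $\pi$, and $\lambda=1$ otherwise. Ordinary customers have reservation price 1 and arrive at rate $\lambda$. Premium customers have reservation price $V>1$ and arrive at rate $\lambda/(2V)$. Equivalently, $\Lambda=(1+1/(2V))\lambda$, and each visitor is premium with probability $1/(2V+1)$. The season has length $T$.

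*Step 1: large $V$.* Consider an auxiliary problem with ordinary customers only. While stock remains, the seller is either *open* at price 1, or *waiting*. Waiting produces no sales and earns an unobserved credit at rate $\lambda/2$. Let $J_q^\circ$ be the optimal value. We claim that $J_q^*\to J_q^\circ$ as $V\to\infty$.

Fix a policy in the original problem. Compare its path with the path generated when premium customers are deleted. The paths differ with probability at most $T/V$. Revenue from ordinary customers is at most $q$. Expected premium revenue is

$$
E\int_0^T\frac{\lambda p_t}{2V}\,\mathbf 1\{p_t\le V,\ \text{stock remains}\}\,dt,
$$

and the integrand lies in $[0,1]$. Evaluating both terms along the second path therefore changes their sum by at most $(q+T)T/V$.

On that path, treat prices at most 1 as being open, and higher prices as waiting. The integrand is at most $1/V$ when open, and at most $\lambda/2$ when waiting. Hence $J_q^*\le J_q^\circ+O(1/V)$. Implementing an auxiliary policy with the prices 1 and $V$ gives $J_q^*\ge J_q^\circ-O(1/V)$.

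*Step 2: large $T$.* In the auxiliary problem, let $X_i$ be the open time needed to sell the $i$th unit. Given $\lambda$, these times are independent and exponential with rate $\lambda$. Let $\pi_n=\Pr(\lambda=2\mid X_1,\dots,X_n)$, and define

$$
\phi(x)=1-e^{-x}-\frac x2,\qquad v(\rho)=\max_{x\ge0}\,[(1-\rho)\phi(x)+\rho\phi(2x)],\qquad U(n)=E\,v(\pi_n).
$$

The maximizer $x(\rho)$ is unique and lies in $[\frac12\ln2,\ln2]$. We claim that, for $q\ge1$,

$$
J_q^\circ-\frac T2E\lambda\ \longrightarrow\ \frac{q-1}2+U(q-1)\qquad(T\to\infty). \tag{21}
$$

Let $S$ be the number of sales, $\tau$ the total open time, and $Z$ the time left at stock-out, with $Z=0$ if there is none. The payoff is $S+\lambda(T-\tau-Z)/2$, and $E[\lambda\tau]=ES$. The expected payoff is therefore

$$
\frac T2E\lambda+\frac12E[S-\lambda Z].
$$

Let $x$ be the total open time that the policy would offer for the last unit if it did not sell, with $x=0$ if that unit is never reached. This quantity depends only on $X_1,\dots,X_{q-1}$ and any independent randomization. We have

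$$
S\le q-1+\mathbf 1\{X_q\le x\},\qquad Z\ge(x-X_q)^+.
$$

Integrating over $X_q$ yields

$$
\frac12E[S-\lambda Z]\le\frac{q-1}2+E\,\phi(\lambda x)\le\frac{q-1}2+U(q-1).
$$

For a matching policy, stay open until $q-1$ units are sold, then wait, and reopen for the last $x(\pi_{q-1})$ units of time. If the first phase is unfinished at time $T-\ln2$, wait until the end instead. This exceptional event has probability tending to zero. Outside it, both inequalities for $S$ and $Z$ are equalities. Since $S$ and $\lambda Z$ are bounded uniformly in $T$ under this policy, (21) follows.

*Step 3: small $\pi$.* By the implicit function theorem, $v$ is smooth on $[0,1]$. At $(\rho,x)=(0,\ln2)$, the objective defining $v$ has mixed derivative $-1/2$, and second derivative $-1/2$ in $x$. The second derivative of $v$ at zero is thus $1/2$. For some constants $v_0$ and $v_1$,

$$
v(\rho)=v_0+v_1\rho+\frac{\rho^2}4+O(\rho^3).
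$$

The likelihood ratio $\mathcal L_n=\prod_{i\le n}2e^{-X_i}$ is at most $2^n$, and $E[\mathcal L_n^2\mid\lambda=1]=(4/3)^n$. For fixed $n$, we have $\pi_n=\pi\mathcal L_n+O(\pi^2)$ uniformly in the observations, and $E\pi_n=\pi$. Hence,

$$
U(n)=v_0+v_1\pi+\frac{\pi^2}4\left(\frac43\right)^n+O(\pi^3).
$$

For $2\le q\le N-1$, it follows that

$$
U(q)-2U(q-1)+U(q-2)=\frac{\pi^2}{36}\left(\frac43\right)^{q-2}+O(\pi^3).
$$

Choose $\pi>0$ so that these finitely many numbers are positive. By (21), the corresponding second differences of $J_q^\circ$ are positive for some finite $T$. By Step 1, those of $J_q^*$ are then positive for some finite $V$. Thus $\Delta_{q+1}>\Delta_q$ for $2\le q\le N-1$. ∎
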